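\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Sparse Probabilistic Boolean Networks with a Prescribed Stationary Distribution: An Accuracy Threshold at $1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a prescribed distribution on $N$ states can be approximated by the unique stationary distribution of a probabilistic Boolean network (PBN) with $K$ constituent networks. The networks may be arbitrary maps of the state set, and there is no gene perturbation. For every target, two networks attain $\ell_1$ error $O(N^{-1/2}\log N)$, and $K\ge3$ networks attain $O(N^{-1+3/(K-2)}\log N)$. Our main result is that the exponent $1$ cannot be passed. For fixed $K$ and $\theta>0$ and all large $N$, there is a positive target such that, in every PBN with $K$ networks and a stationary distribution within $N^{-1-\theta}$ of it, a constant fraction of the states are absorbing. The obstruction disappears for targets that vanish on half of the states: for fixed $K\ge5$ their worst-case error is $N^{-\Theta(K)}$.
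\end{abstract}

\section{Introduction}\label{sec1}
This paper concerns the following sparse approximation problem with a simplex constraint. Given a probability vector $\pi\in\R^N$ and an integer $K$, solve
\begin{equation}\label{prob}
\begin{array}{ll}
\inf & \|u-\pi\|_1\\[1mm]
\mbox{s.t.} & P=\sum_f x_fA_f,\quad x\ge0,\quad \sum_fx_f=1,\quad \|x\|_0\le K,\\[1mm]
& u\mbox{ is the unique stationary distribution of }P.
\end{array}
\end{equation}
Here $f$ runs over all maps $[N]\to[N]$, and column $a$ of $A_f$ is the unit vector indexed by $f(a)$. When $N=2^n$, the maps are the Boolean networks on $n$ genes and $P$ is the transition matrix of a probabilistic Boolean network (PBN) without gene perturbation \cite{SD02}. Thus \eqref{prob} is the problem of explaining steady-state data by few networks. Uniqueness is essential, since every distribution is stationary for the identity map. We write $E_K(\pi)$ for the value of \eqref{prob} and put $E_K(N)=\sup_\pi E_K(\pi)$.

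Several methods have been proposed for this inverse problem. Zhang et al.\ \cite{ZC10} fitted the selection probabilities of a given list of networks by constrained least squares. Chen et al.\ \cite{CJ12} split the problem into two stages, first finding a sparse transition matrix and then decomposing it into few networks; see also Jiang et al.\ \cite{JC12}. Xiao and Bai \cite{XB21} applied a geometric proximal gradient method to each of the two stages. For the second stage, Fok et al.\ \cite{FW24} proved upper and lower bounds on the number of networks in terms of the transition matrix. Those bounds do not determine $E_K(N)$, because in \eqref{prob} the transition matrix may be chosen freely. Knuth and Yao \cite{KY76}, Han and Hoshi \cite{HH97} and Zhou et al.\ \cite{ZB12} generated prescribed distributions from coin tosses, but with internal states in addition to the outcomes. In \eqref{prob} every state carries a prescribed mass. We know of no earlier result on the order of $E_K(N)$.

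An exact fit is expensive. The $N$ constant maps realize any $\pi$, and a dimension count shows that almost every $\pi$ needs $N$ networks. We show that approximation behaves very differently. First, two networks already approximate every target as $N\to\infty$, and a bounded number of networks attains error $N^{-\tau}$ for any fixed $\tau<1$ (Theorems \ref{thm:two} and \ref{thm:many}). Second, no bounded number attains $N^{-\tau}$ for all targets if $\tau>1$ (Theorem \ref{thm:main}). In summary, for every fixed $K\ge3$,
\[
N^{-1-o(1)}\le E_K(N)\le N^{-1+3/(K-2)+o(1)}\qquad(N\to\infty).
\]
The lower bound is the main result. It does not come from counting: there are $N^{KN}$ choices of networks, and counting them gives only a bound $N^{-O(K)}$. Counting does give the right order of the exponent when the target leaves half of the states unused (Theorem \ref{thm:spare}).

Our two-network construction uses the interval algorithm of \cite{HH97}. The lower bound uses two ideas from additive combinatorics: Behrend's use of strict convexity to exclude averaging relations \cite{B46}, and the sets of polynomial values with which Konyagin and {\L}aba made sums of dilates small \cite{KL06} (see also \cite{CL22}).

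The notation is as follows. We put $[N]=\{1,\ldots,N\}$, and $N\ge2$ need not be a power of two. The Euclidean norm is $\|\cdot\|$, and $\|x\|_0$ counts nonzero entries. For a vector $u$ and a set $C$, let $u(C)=\sum_{a\in C}u_a$. A PBN is \emph{ergodic} if its chain is irreducible and aperiodic. A state is \emph{absorbing} if every constituent network fixes it. Two absorbing states rule out uniqueness of the stationary distribution.

Section \ref{sec2} gives the constructions, and Section \ref{sec3} proves the lower bound. Section \ref{sec4} treats targets with unused states. Section \ref{sec5} lists what remains open, and the appendix states two classical results that we use.

\section{Constructions with few networks}\label{sec2}
We first rewrite stationarity as a flow balance and round the target. We then give a construction with two networks and one with $K$ networks.

\subsection{Reformulation}
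Let $f_1,\ldots,f_K$ have positive weights $x_1,\ldots,x_K$. Stationarity of $u$ means that
\begin{equation}\label{bal}
\sum_{k=1}^Kx_k\big(u(f_k^{-1}(b))-u_b\big)=0,\qquad b\in[N].
\end{equation}
This is homogeneous in $x$ and in $u$, so neither has to be normalized. We regard $a\to f_k(a)$ as an \emph{edge of colour $k$} carrying the flow $x_ku_a$. Then the flow into any set of states equals the flow out of it. Note also that if a positive multiple of a probability vector $u$ is within $\eta$ of $\pi$ in $\ell_1$, then $\|u-\pi\|_1\le2\eta$.

\begin{lemma}\label{lem:round}
Let $1/N\le\eps\le1/2$. There is a vector $p$ with entries in $[\eps/N,2]$ that takes at most $7\eps^{-1}\ln N$ values and satisfies $\|p-\pi\|_1\le2\eps$.
\end{lemma}
\begin{proof}
Round each $\pi_a$ up to a number $(\eps/N)(1+\eps)^t$ with $t\ge0$ an integer. The increase is at most $\eps/N+\eps\pi_a$, and $t\le\ln(2N^2)/\ln(1+\eps)\le6\eps^{-1}\ln N$.
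\end{proof}

\begin{lemma}\label{lem:cyc}
Suppose that $x_1=1$, that the other weights sum to at most $N^{-2}$, and that $u\ge0$ satisfies \eqref{bal}. Then $u_a\le e^{1/N}u_b$ whenever $a$ and $b$ lie on the same cycle of $f_1$.
\end{lemma}
\begin{proof}
By \eqref{bal}, $u_a\le(1+N^{-2})u_{f_1(a)}$. Iterate along the cycle.
\end{proof}

\subsection{Two networks}
The following algorithm gives up a few light states and uses them as nearly fair coins.

\begin{algo}\label{alg1} \emph{A PBN with two networks.}
\begin{description}
\item[\rm Step 0.] Put $\eps=11N^{-1/2}\ln N$, assumed to be at most $1/2$, and $m=\lceil2\log_2N\rceil$. Give $f_1$ weight $1$ and $f_2$ weight $\delta=N^{-2}$. Call the $\lceil\eps N\rceil$ states with the smallest $\pi_a$ auxiliary. Group the others into classes $C_1,\ldots,C_r$ according to the value $p_a$ from Lemma \ref{lem:round}.
\item[\rm Step 1.] Cut $[0,1]$ into $r$ intervals with lengths proportional to $p(C_i)$, and round the cut points down to multiples of $2^{-m}$. Let $q_1,\ldots,q_r$ be the new lengths. The \emph{nodes} are $[0,1]$ and the dyadic intervals that have a cut point in their interior.
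\item[\rm Step 2.] Give each node two auxiliary states, interchanged by $f_1$. Let $f_2$ send the first to the left half of the node and the second to the right half. A half that is a node is entered at its first state. Any other half lies in one interval, say the $i$-th, and stands for a state of $C_i$.
\item[\rm Step 3.] Make each $C_i$ a cycle of $f_1$ and give it an auxiliary state $o_i$. Let $f_2$ send $C_i$ to $o_i$, and let $f_1$ send $o_i$ into $C_i$.
\item[\rm Step 4.] Arrange the remaining auxiliary states in a path that leads to the first state of the node $[0,1]$. Both networks advance along this path, and $f_2$ sends every $o_i$ to its beginning.
\end{description}
\end{algo}

\begin{theorem}\label{thm:two}
For every $\pi$ there is an ergodic PBN with two networks whose stationary distribution is within $O(N^{-1/2}\ln N)$ of $\pi$ in $\ell_1$. The implied constant is absolute.
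\end{theorem}
\begin{proof}
If $\eps>1/2$, take an $N$-cycle and the identity. Otherwise use Algorithm \ref{alg1}. It needs at most $2rm+r\le105\eps^{-1}\ln^2N\le\eps N$ auxiliary states. Each $q_i$ is positive because $\eps/(2N)>2^{-m}$, so the chain is irreducible. It is aperiodic, since $C_1\cup\{o_1\}$ contains either a loop or cycles of lengths $2$ and $3$.

Let $\Phi$ be the flow into the node $[0,1]$. The balance at the second state of a node shows that the node splits its flow in the ratio $(1+\delta):1$. Hence the flow into $C_i\cup\{o_i\}$ is $\Phi q_ie^{O(m\delta)}$. It equals the outflow $\delta u_{o_i}$, and $(1+\delta)u_{o_i}=\delta u(C_i)$. Therefore
\[
u(C_i)=\delta^{-2}\Phi q_ie^{O(m\delta)},
\]
while each auxiliary state has mass at most $\Phi/\delta$. By Lemma \ref{lem:cyc}, $\delta^2u/\Phi$ is within $O(1/N)$ of the vector that spreads the mass $q_i$ evenly over $C_i$ for each $i$. That vector is within $O(\eps)$ of $\pi$, because $\pi$ gives the auxiliary states mass at most $2\eps$.
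\end{proof}

\subsection{More networks}
With more networks, transition rates can be written in a large base, and no state has to be given up.

\begin{theorem}\label{thm:many}
For every $\pi$ and $K\ge3$ there is an ergodic PBN with at most $K$ networks whose stationary distribution is within $O(N^{-1+3/(K-2)}\ln N)$ of $\pi$ in $\ell_1$. The implied constant is absolute.
\end{theorem}
\begin{proof}
Put $B=\lceil N^{3/(K-2)}\rceil$ and $\eps=28B\ln N/N$. As before, we may assume $\eps\le1/2$. The vector $p$ of Lemma \ref{lem:round} takes at most $N/(4B)$ values. Cut each level set of $p$ into \emph{full} parts of $2B$ states and at most one \emph{short} part. The short parts hold fewer than $N/2$ states, so there are at least $N/(4B)\ge2$ full parts. Assign a different full part to each short part as its partner. Let $p_C$ be the value of $p$ on a part $C$.

Let $f_1$ have weight $1$ and let its cycles be the parts. The other networks have weights $\delta B^j$, $0\le j\le K-2$, where $\delta=B^{1-K}N^{-2}$. They fix every state unless specified below. By Lemma \ref{lem:cyc}, the stationary mass of each state of $C$ will be $\bar u_Ce^{O(1/N)}$ for some $\bar u_C$.

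A set of $B-1$ states of $C$ can \emph{transmit at any integer rate} $\rho<B^{K-1}$. Write $\rho=\sum_j\rho_jB^j$ in base $B$, and let the network of weight $\delta B^j$ send $\rho_j$ of these states to the destination. The resulting flow is $\delta\rho\bar u_Ce^{O(1/N)}$. Each full part contains two disjoint sets of this size.

Arrange the full parts in a ring, and let $C$ transmit to its successor at rate $\rho_C=\lceil2/(\eps p_C)\rceil$. For a short part $D$ with partner $C$, let $j\ge0$ be least with $B^jp_D\ge p_C/\eps$. Send one state of $D$ into $C$ by the network of weight $\delta B^j$, and let $C$ transmit to $D$ at rate $\rho_D=\lceil B^jp_D/p_C\rceil$. Since $2N/\eps^2\le N^3/2$ and $N^3\le B^{K-2}$, we have $j\le K-2$ and all rates are below $B^{K-1}$. The chain is irreducible and has loops.

The two flows between $D$ and its partner $C$ are equal, and so all flows along the ring are equal. All rates are at least $1/\eps$, so rounding changed them by a factor $1+O(\eps)$. It follows that $\bar u_C/p_C$ is the same for all parts up to a factor $e^{O(\eps)}$. Hence $\|u-\pi\|_1=O(\eps)$.
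\end{proof}

\begin{remark}
Both constructions use selection probabilities that are inverse powers of $N$, and we claim no rapid mixing. The lower bound below holds for all selection probabilities, however small.
\end{remark}

\section{Lower bound analysis}\label{sec3}
We construct a target whose entries are expansions in a base $\beta$ with digits from a special set. The digit set is adapted to the weights, so that an approximate linear relation among digits forces the same relation among certain vectors. Convexity then shows that few transitions occur at each order of magnitude. The target must be fixed before the weights are, so it will contain one block of states for each of finitely many possibilities.

In this section, constants implied by $O(\cdot)$ depend only on $K$.

\subsection{Three auxiliary lemmas}
We begin with the possible sizes of integer combinations of the weights.

\begin{lemma}\label{lem:mag}
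Let $x\in\R^K$, $M\ge1$ and $Z\ge K\cdot K!\,M^K$. There is a set $\Xi$ of at most $K$ positive numbers with the following property. If $c\in\mathbb{Z}^K$, $\|c\|_\infty\le M$ and $c^Tx\neq0$, then $\xi\le|c^Tx|\le Z\xi$ for some $\xi\in\Xi$.
\end{lemma}
\begin{proof}
Among the integer vectors with $\|c\|_\infty\le M$, choose $c^1,\ldots,c^K$ in turn so that $c^i$ minimizes $|c^Tx|$ outside the span of its predecessors. The minima $\xi_i$ are nondecreasing; let $\Xi$ consist of the positive ones. Given $c$, let $i$ be least with $c\in{\rm span}(c^1,\ldots,c^i)$. Then $|c^Tx|\ge\xi_i$. By Cramer's rule the coordinates of $c$ in this basis are at most $K!\,M^K$ in absolute value, so $|c^Tx|\le Z\xi_i$.
\end{proof}

The next lemma will be applied to the vector of in-degrees minus one. It exploits the fact that a state has only one outgoing edge of each colour.

\begin{lemma}\label{lem:rel}
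There are an integer $\Delta\ge1$ and a number $\eta_0>0$, depending only on $K$, with the following property. Let $x\in\R^{K'}$ be positive, where $K'\le K$, let $0<\eta\le\eta_0$, and put
\[
\cc=\{c\in\mathbb{Z}^{K'}:\ c_k\ge-1\mbox{ for all }k,\ \ |c^Tx|\le\eta\min\nolimits_kx_k\}.
\]
Then there are a subspace $W\subset\R^{K'}$ and an integer vector $q\in W$ with entries in $[1,\Delta]$ such that:
\begin{itemize}
\item[\rm i)] each $c\in\cc$ satisfies either $q^Tc\ge1$, or both $c\perp W$ and $\|c\|_\infty\le\Delta$;
\item[\rm ii)] some $\mu\in W$ has $\|\mu-x\|_\infty\le\Delta\eta\min_kx_k$;
\item[\rm iii)] for every $\mu\in W$ and $E\subset[K']$, some $\mu'\in W$ agrees with $\mu$ on $E$ and has $\|\mu'\|_\infty\le\Delta\max_{k\in E}|\mu_k|$.
\end{itemize}
\end{lemma}
\begin{proof}
For each $t$, only finitely many subspaces $V$ of $\R^1,\ldots,\R^K$ are spanned by integer vectors of maximum norm at most $t$. So there is $\varphi(t)$ such that, if such a $V^\perp$ contains a positive vector, it contains a positive integer vector with entries at most $\varphi(t)$. Put $t_0=1$ and $t_{i+1}=t_i+K\varphi(t_i)+1$. Let $V_i$ be the span of the $c\in\cc$ with $\|c\|_\infty\le t_i$. Choose $i\le K$ with $V_i=V_{i+1}$, and let $W=V_i^\perp$.

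The space $V_i$ has a basis in $\cc$, and this basis is one of finitely many possibilities depending only on $K$. Hence the projection of $x$ onto $V_i$ has norm $O(\eta\min_kx_k)$. For large $\Delta$ this gives ii), and iii) follows from the same finiteness. For small $\eta_0$ the projection of $x$ onto $W$ is positive, so $W$ contains a positive integer vector $q$ with entries at most $\varphi(t_i)$.

Take $\Delta\ge t_{K+1}$ and let $c\in\cc$. If $\|c\|_\infty\le t_{i+1}$, then $c\in V_{i+1}=V_i$. Otherwise some entry of $c$ exceeds $t_{i+1}$, and $q^Tc\ge t_{i+1}-K\varphi(t_i)\ge1$.
\end{proof}

We now construct the digit sets. They have almost $\beta$ elements, and finitely many of them serve all weight vectors.

\begin{lemma}\label{lem:dig}
Let $D\ge1$ and $1/\kappa\ge20K$ be integers, and let $Y_0\ge1$. There is a finite family of triples $(\beta,\ca,g)$ with the following properties, where $Y=\beta^\kappa$.
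\begin{itemize}
\item[\rm i)] $Y\ge Y_0$, and $\ca\subset[0,1]$ is finite with $|\ca|\ge\beta^{1-14K\kappa}$. The map $g$ sends $\ca$ into a Euclidean space, with $\|g(\alpha)\|\le Y$ and $\|g(\alpha)-g(\alpha')\|\ge1$ for $\alpha\ne\alpha'$.
\item[\rm ii)] For every positive $x\in\R^K$ there are a triple and integers $d_k$ such that $y_k=x_k\beta^{d_k}$ lies in $[1/Y,Y]$ for all $k$ and, for all $k_t\in[K]$ and $\alpha_t,\alpha'_t\in\ca$,
\begin{equation}\label{imp}
\Big|\sum_{t=1}^Dy_{k_t}(\alpha_t-\alpha'_t)\Big|\le\frac{Y^2}{\beta}
\ \Longrightarrow\
\Big\|\sum_{t=1}^Dy_{k_t}\big(g(\alpha_t)-g(\alpha'_t)\big)\Big\|<Y^{-6K}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
For $y\in\R^K$ define $G_0=\{0,1\}$ and
\[
G_{r+1}=G_r\cup\Big\{\sum_{t=1}^Dy_{k_t}(p_t-p'_t):\ k_t\in[K],\ p_t,p'_t\in G_r\Big\}.
\]
Each element of $G_r$ is the value at $y$ of an integer polynomial of degree at most $r$ whose coefficients have absolute sum at most $(2D)^r$. So $\ln|G_r|$ is bounded by a polynomial in $r$. Fix $r_0$, independent of $y$, with $\ln|G_{r_0}|<(1+\kappa)^{r_0}\ln2$.

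Let $\beta_0$ be large in terms of $K,D,\kappa,Y_0$, and put $\beta_r=\beta_0^{(4/\kappa)^r}$. We first find a triple for a fixed $y$ in the box
\begin{equation}\label{box}
|\ln y_k|\le\frac{\kappa\ln\beta_0}{8r_0},\qquad k\in[K].
\end{equation}
The size of $G_{r_0}$ and the absolute values of its elements are then at most $\beta_0^{\kappa/4}$. Let $m_r\ge2$ be the largest size of a subset of $G_r$ with mutual distances at least $\beta_r^{-\kappa/2}$. By the choice of $r_0$, some $r<r_0$ has $m_{r+1}\le m_r^{1+\kappa}$. Put $\beta=\beta_r$, and let $G\subset G_r$ and $H\subset G_{r+1}$ attain $m_r$ and $m_{r+1}$. The points of $G$ are at least $Y^{-1/2}$ apart, and every element of $G_{r+1}$ is within $\beta_{r+1}^{-\kappa/2}=\beta^{-2}$ of $H$.

Let $\nu$ be the largest integer with $m_r^{(1+\kappa)\nu}\le\beta Y^{-6K-6}$. Then $1\le\nu\le Y^{1/4}$. The points of $\Gamma=Y^{1/2}G^\nu$ are at least $1$ apart and have $\ell_1$ norm at most $Y$. Moreover $|\Gamma|\ge\beta Y^{-6K-8}\ge\beta^{1-14K\kappa}$.

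Choose $\omega$ uniformly from $[0,1]^\nu$. If $\psi'\in Y^{1/2}H^\nu$ and $\|\psi'\|_\infty\ge Y^{-6K-1}$, then $|\omega^T\psi'|\le3Y^3/\beta$ has probability at most $6Y^{6K+4}/\beta$. There are at most $\beta Y^{-6K-6}$ such vectors, so we can fix $\omega$ for which none of these events occurs.

Consider a sum $\psi=\sum_{t=1}^Dy_{k_t}(g_t-g'_t)$ with $g_t,g'_t\in\Gamma$. It is within $1/\beta$ in $\ell_1$ of some $\psi'\in Y^{1/2}H^\nu$. If $\|\psi\|\ge Y^{-6K}$, then $\|\psi'\|_\infty\ge Y^{-6K-1}$, and hence $|\omega^T\psi|>2Y^3/\beta$. Taking a single nonzero term shows that $g\mapsto\frac12+\omega^Tg/(2Y)$ is injective on $\Gamma$. Its image $\ca$ and its inverse $g$ satisfy i) and \eqref{imp}.

For a fixed triple, \eqref{imp} holds on an open set of vectors $y$. By compactness, finitely many triples serve the whole box \eqref{box}.

It remains to bring $x$ into such a box. Put $\Omega=8r_0\kappa^{-1}(4/\kappa)^{r_0}$ and fix a small $t_0>0$. By Lemma \ref{app:dir} there is $i\in[\Omega^K]$ such that each $it_0\ln x_k$ is within $1/\Omega$ of an integer. Define $\beta_0$ by $\ln\beta_{r_0}=1/(it_0)$. This leaves finitely many values of $\beta_0$, all large if $t_0$ is small. Each $x_k$ is an integer power of $\beta_{r_0}$ times a number $y_k$ satisfying \eqref{box}. Since $\beta_{r_0}$ is an integer power of each $\beta_r$ with $r\le r_0$, ii) follows.
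\end{proof}

\subsection{The target distribution}\label{sec32}
Fix $K\ge1$ and $0<\theta\le1$, and put
\begin{gather*}
R=2K^2+1,\qquad \sigma_i=10\cdot2^i\ \ (i\in[3R]),\qquad\sigma=\sigma_{3R},\\
m=\lceil(3K^2+4)/\theta\rceil,\qquad Q=m+3K^2+1,\qquad\gamma=\frac1{2Km(\sigma+4)},\\
Z=N^{2K\gamma},\qquad\Lambda=Z^{\sigma+4}=N^{1/m}.
\end{gather*}
Apply Lemma \ref{lem:dig} with $D=K(\Delta+1)$, with $\kappa\le\gamma/(24K^2)$, and with $Y_0$ large in terms of $K$. A \emph{type} consists of a triple $(\beta,\ca,g)$ from the resulting family and a set $\cq\subset[Q]$ with $|\cq|\ge m+1$. Number the types $1,\ldots,S$. The family and $S$ do not depend on $N$. From now on $N$ is large in terms of all these data.

The \emph{levels} of a type are the integers in
\[
\cl=\{l:\ \Lambda^i\le\beta^l<\Lambda^{i+1}\mbox{ for some }i\in\cq\}.
\]
We have $(m+1)(\log_\beta\Lambda-1)\le|\cl|\le2\log_\beta N$. Since $(1-14K\kappa)(m+1)>m$, it follows that $|\ca|^{|\cl|}\ge N$.

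Split $[N]$ into blocks $\cb_{r,s}$, $r\in[R]$, $s\in[S]$, each with at least $\lfloor N/(RS)\rfloor$ states. Give the states $a\in\cb_{r,s}$ distinct strings $(\alpha_l(a))_{l\in\cl}\in\ca^{\cl}$, using the digits and levels of type $s$. For these states put
\[
\big(z_{3r-2}(a),z_{3r-1}(a),z_{3r}(a)\big)=(1,s,s^2),
\]
and $z_i(a)=0$ for the other $i\in[3R]$. Define
\begin{equation}\label{target}
z(a)=\sum_{i=1}^{3R}z_i(a)Z^{-\sigma_i},\qquad
w_a=z(a)+\sum_{l\in\cl}\alpha_l(a)\beta^{-l},\qquad\pi=\frac{w}{\|w\|_1}.
\end{equation}
Then $1/\Lambda\le w_a\le1/2$ and $0\le w_a-z(a)\le2/\Lambda$.

\subsection{Isolation of one block}
Consider a PBN with at most $K$ networks and a stationary distribution within $N^{-1-\theta}$ of $\pi$. By repeating a network, we may assume that there are exactly $K$ positive weights. Let $u$ be that distribution multiplied by $\|w\|_1$, so that $\|u-w\|_1\le N^{-\theta}$. We write $e:a\to b$ for an edge, loops included, and $x_e$ for the weight of its colour.

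Call a state $b$ \emph{regular} if at most $N^\gamma$ edges enter it, and $|u_a-w_a|\le\Lambda^{-Q-2}$ for $a=b$ and for every edge $a\to b$. The last inequality fails for at most $N^{-\theta}\Lambda^{Q+2}\le N^{1-\gamma}$ states $a$. Each state has $K$ outgoing edges, so
\begin{equation}\label{irr}
\mbox{at most $(2K+1)N^{1-\gamma}$ states are irregular.}
\end{equation}

Apply Lemma \ref{lem:mag} to $x$ with $M=3S^2N^\gamma$ to obtain $\Xi$. Call $c^Tx$ a \emph{small combination} if $c\in\mathbb{Z}^K$ and $\|c\|_\infty\le M$. We select a block in two steps.

First, the differences $\sigma_i-\sigma_{i'}$ with $i\neq i'$ are distinct multiples of $10$. So for given $\xi,\xi'\in\Xi$, at most one such pair $(i,i')$ has
\begin{equation}\label{clash}
Z^{-3}\le\frac{\xi Z^{-\sigma_i}}{\xi'Z^{-\sigma_{i'}}}\le Z^3.
\end{equation}
These pairs involve at most $2K^2$ indices. Choose $r\in[R]$ so that none of $3r-2,3r-1,3r$ is among them.

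Second, take the triple $(\beta,\ca,g)$ and the numbers $d_k,y_k$ that Lemma \ref{lem:dig} provides for $x$. Each of the at most $K^2$ intervals $[x_k/(\Lambda\xi),\Lambda x_k/\xi]$ meets at most three of the intervals $[\Lambda^i,\Lambda^{i+1})$. Delete the corresponding indices $i$ from $[Q]$ to obtain $\cq$. This determines a type $s$, whose levels satisfy
\begin{equation}\label{pause}
x_k\beta^{-l}/\xi\notin[1/\Lambda,\Lambda],\qquad k\in[K],\ l\in\cl,\ \xi\in\Xi.
\end{equation}

Put $\cb=\cb_{r,s}$. An edge is \emph{internal} if both of its ends are in $\cb$. For $b\in\cb$, let $c_k(b)=|f_k^{-1}(b)|-1$ and
\[
I_b=\sum_kx_kc_k(b),\qquad X_b=\sum_{e:a\to b,\ a\notin\cb}x_e,\qquad
J_b=\sum_{e:a\to b,\ a\in\cb}x_e(u_a-u_b).
\]
The next lemma ties the first two quantities to the internal edges.

\begin{lemma}\label{lem:iso}
If $b\in\cb$ is regular, then $|J_b|\le X_b+|I_b|\le Z^{\sigma+2}|J_b|$.
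\end{lemma}
\begin{proof}
For a function $h$ on the states, put
\[
Lh=\sum_{e:a\to b}x_eh(a)-h(b)\sum_kx_k=\sum_{e:a\to b}x_e\big(h(a)-h(b)\big)+I_bh(b).
\]
By \eqref{bal}, $Lu=0$. All values of $u$ that occur lie in $[0,1]$, which gives the first inequality.

Each $t_i=Lz_i$ is a small combination. Consider the terms of $Lz=\sum_it_iZ^{-\sigma_i}$. Those with $i\notin\{3r-2,3r-1,3r\}$ are nonnegative, because $z_i(b)=0$. If one of the other three terms is nonzero, then by \eqref{clash} and the choice of $r$, its absolute value differs from that of every other nonzero term by a factor of at least $Z^2$. Hence
\[
|Lz|\ge\tfrac12Z^{-\sigma}\max_i|t_i|.
\]
The sum $\sum_{r'}z_{3r'-2}$ is identically $1$, so $I_b=\sum_{r'}t_{3r'-2}$. The function
\[
\phi=z_{3r}-2sz_{3r-1}+s^2z_{3r-2}+\sum_{r'\ne r}z_{3r'-2}
\]
equals $(s'-s)^2$ on $\cb_{r,s'}$ and equals $1$ on the remaining blocks. So $X_b\le L\phi$. It follows that $X_b+|I_b|\le(2R+3S^2)\max_i|t_i|$, and thus $|Lz|\ge Z^{-\sigma-1}(X_b+|I_b|)$.

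On the other hand, $Lz=-L(u-z)$. The function $z$ is constant on $\cb$, and $|u-z|\le3/\Lambda$ at all states that occur. Therefore $|Lz|\le|J_b|+6Z^{-\sigma-4}(X_b+|I_b|)$, and the second inequality follows.
\end{proof}

\subsection{The accuracy threshold}
The \emph{level} $l(e)$ of an internal edge $e:a\to b$ is the least $l$ with $\alpha_l(a)\ne\alpha_l(b)$. If $e$ has colour $k$, its \emph{depth} is $j(e)=d_k+l(e)$, and we write $y_e=y_k$. Loops have infinite level and depth. If $b$ is regular and $a\neq b$, then \eqref{target} and $\Lambda^{-Q-2}\le\beta^{-l(e)-1}$ give
\begin{equation}\label{edge}
x_e(u_a-u_b)=y_e\beta^{-j(e)}\big(\alpha_{l(e)}(a)-\alpha_{l(e)}(b)+O(1/\beta)\big).
\end{equation}
The key estimate says that passing to the next depth involves few new states.

\begin{lemma}\label{lem:step}
Let $j=d_k+l$ for some $k\in[K]$ and $l\in\cl$. Suppose that $T\subset\cb$ contains the irregular states of $\cb$ and the heads of all internal edges of depth less than $j$. Then at most $Y^{6K}|T|$ states lie in $T$ or are heads of internal edges of depth $j$.
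\end{lemma}
\begin{proof}
\emph{Step 1: separation of scales.} By \eqref{pause}, and since $1/Y\le y_k\le Y\le Z$, no $\xi\in\Xi$ lies in $[Z^{-\sigma-3}\beta^{-j},Z^{\sigma+3}\beta^{-j}]$. So a small combination of absolute value at most $Z^{\sigma+3}\beta^{-j}$ has absolute value at most $Z^{-2}\beta^{-j}$.

Let $b\in\cb\setminus T$. By \eqref{edge}, $|J_b|\le Z\beta^{-j}$. The number $X_b+|I_b|$ is a small combination, so Lemma \ref{lem:iso} yields
\[
|J_b|\le X_b+|I_b|\le Z^{-2}\beta^{-j}.
\]
Call a colour $k$ and its edges \emph{fast} if $x_k\ge\beta^{-j}$. Edges of depth $j$ are fast, and every colour that is not fast has $x_k\le Z^{-2}\beta^{-j}$. Consequently all fast edges into $b$ are internal, and
\begin{equation}\label{fast}
\Big|\sum_{k\ {\rm fast}}x_kc_k(b)\Big|\le\frac{\beta^{-j}}Z,\qquad
\Big|\sum_{e:a\to b\ {\rm fast}}x_e(u_a-u_b)\Big|\le\frac{\beta^{-j}}Z.
\end{equation}
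In the rest of the proof, only fast colours and edges are considered.

\emph{Step 2: bounded degrees.} Apply Lemma \ref{lem:rel} to the fast weights with $\eta=1/Z$. By \eqref{fast}, $c(b)\in\cc$ for $b\in\cb\setminus T$. Let $U$ be the set of those $b\in\cb\setminus T$ with $c(b)\perp W$ and $\|c(b)\|_\infty\le\Delta$. At most $|\cb|$ edges of each colour have their head in $\cb\setminus T$, so $\sum_{b\in\cb\setminus T}q^Tc(b)\le K\Delta|T|$. By Lemma \ref{lem:rel} i),
\[
|\cb\setminus U|\le(1+K\Delta)|T|.
\]
Thus $O(|T|)$ edges enter $U$ from outside. Since $\sum_{b\in U}q^Tc(b)=0$, the edges leaving $U$ have the same total $q$-weight, so they also number $O(|T|)$.

Let $\mu\in W$ and $F:\cb\to\R$. Then $\sum_{b\in U}F(b)\mu^Tc(b)=0$. This says that the sum of $\mu_eF({\rm head})$ over the edges with head in $U$ equals the sum of $\mu_eF({\rm tail})$ over the edges with tail in $U$. Accounting for the edges with exactly one end in $U$, we get
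\begin{equation}\label{circ}
\sum_{e:a\to b,\ b\in U}\mu_e\big(F(a)-F(b)\big)=O(\|\mu\|_\infty\|F\|_\infty|T|).
\end{equation}

\emph{Step 3: one level at a time.} Let $\ce_l$ be the set of edges of depth $j$ and level $l$ with head in $U$. Put $n_l=|\ce_l|$ and $n=\sum_ln_l$. At most $K$ of these sets are nonempty, and below $l$ and $l'$ index only those. We claim that if $F$ depends only on the digits at levels at most $l$, then
\begin{equation}\label{one}
\sum_{e:a\to b\ {\rm in}\ \ce_l}y_e\big(F(a)-F(b)\big)=O\big(Y\|F\|_\infty(|T|+n_l/\beta)\big).
\end{equation}
The numbers $\beta^{j-l}x_k$ equal $y_k$ if $d_k=j-l$, and they are at most $Y/\beta$ if $d_k>j-l$. By Lemma \ref{lem:rel} ii), this vector is within $O(Y/Z)$ of a vector of $W$. Apply part iii) to the latter vector with $E=\{k:d_k>j-l\}$ and subtract the result. Then apply part iii) with $E=\{k:d_k\ge j-l\}$. We obtain $\mu\in W$ with
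\[
\|\mu\|_\infty=O(Y),\qquad\mu_k=y_k+O(Y/\beta)\ \mbox{ if }d_k=j-l,\qquad\mu_k=0\ \mbox{ if }d_k>j-l.
\]
Every edge into $U$ has depth at least $j$. So an edge into $U$ with $d_k\le j-l$ either belongs to $\ce_l$ or has level greater than $l$, and in the latter case $F(a)=F(b)$. Now \eqref{circ} gives \eqref{one}.

\emph{Step 4: convexity.} A state $b\in U$ is the head of at most $D$ edges. By \eqref{edge} and \eqref{fast},
\[
\Big|\sum_{e:a\to b,\ j(e)=j}y_e\big(\alpha_{l(e)}(a)-\alpha_{l(e)}(b)\big)\Big|=O(Y/\beta).
\]
This is at most $Y^2/\beta$, because $Y\ge Y_0$. Write $g_l(a)=g(\alpha_l(a))$. By \eqref{imp},
\[
\Big\|\sum_{e:a\to b,\ j(e)=j}y_e\big(g_{l(e)}(a)-g_{l(e)}(b)\big)\Big\|<Y^{-6K}.
\]
Fix $l$, take the inner product with $g_l(b)$, and sum over the at most $n$ states $b\in U$ for which the sum is nonempty. This gives $|\sum_{l'}\Sigma_{l'}|\le nY^{1-6K}$, where
\[
\Sigma_{l'}=\sum_{e:a\to b\ {\rm in}\ \ce_{l'}}y_e\big\langle g_l(b),\,g_{l'}(a)-g_{l'}(b)\big\rangle.
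\]
If $l'<l$, then $|\Sigma_{l'}|\le2Y^3n_{l'}$. If $l'>l$, then $g_l(a)=g_l(b)$ on $\ce_{l'}$. Hence \eqref{one} at level $l'$, with $F=\langle g_l,g_{l'}\rangle$, gives $\Sigma_{l'}=O(Y^3(|T|+n/\beta))$. For $l'=l$ we use
\[
2\langle g_l(b),g_l(a)-g_l(b)\rangle=\|g_l(a)\|^2-\|g_l(b)\|^2-\|g_l(a)-g_l(b)\|^2.
\]
Together with \eqref{one} for $F=\|g_l\|^2$ and Lemma \ref{lem:dig} i), this gives
\[
\Sigma_l\le-\frac{n_l}{2Y}+O\big(Y^3(|T|+n/\beta)\big).
\]
Combining these estimates and using $\beta\ge Y^{6K}$ and $Y\ge Y_0$, we find
\[
n_l\le(Y^5-1)\Big(|T|+nY^{-6K}+\sum_{l'<l}n_{l'}\Big).
\]
Iterating over the at most $K$ levels gives $n\le Y^{5K}(|T|+nY^{-6K})$, and so $n\le2Y^{5K}|T|$. The number of states in question is at most $|\cb\setminus U|+n\le Y^{6K}|T|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $0<\theta\le1$. There are $c>0$ and $N_0$, depending on $K$ and $\theta$, such that for every $N\ge N_0$ there is a distribution $\pi$ on $[N]$, with entries in $[N^{-1-\theta},N^{-1+\theta}]$, having the following property. If a PBN with at most $K$ networks has a stationary distribution within $N^{-1-\theta}$ of $\pi$ in $\ell_1$, then it has at least $cN$ absorbing states. In particular, $E_K(N)\ge N^{-1-\theta}$ for all large $N$.
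\end{theorem}
\begin{proof}
Take $\pi$ from \eqref{target}. Its entries lie in the stated range because $\Lambda\le N^\theta$. Given the PBN, choose $\cb$ as above. There are at most $K|\cl|\le2K\log_\beta N$ possible finite depths. Start with the set of irregular states of $\cb$, and apply Lemma \ref{lem:step} to these depths in increasing order. The set grows in total by a factor of at most
\[
Y^{12K^2\log_\beta N}=N^{12K^2\kappa}\le N^{\gamma/2}.
\]
By \eqref{irr}, all but $(2K+1)N^{1-\gamma/2}$ states $b\in\cb$ are regular and are the head of no internal edge other than a loop. For such a state $J_b=0$, and Lemma \ref{lem:iso} gives $X_b=I_b=0$. Thus only loops enter $b$, so $c_k(b)\le0$ for all $k$. Now $I_b=0$ forces $f_k(b)=b$ for all $k$. The theorem follows with $c=1/(2RS)$.
\end{proof}

Theorems \ref{thm:many} and \ref{thm:main} locate the threshold.

\begin{corollary}
If $0<\tau<1$, then some $K=O(1/(1-\tau))$, with an absolute implied constant, satisfies $E_K(N)\le N^{-\tau}$ for all large $N$. If $\tau>1$, then every fixed $K$ satisfies $E_K(N)>N^{-\tau}$ for all large $N$.
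\end{corollary}

\section{Extensions}\label{sec4}
The target in Theorem \ref{thm:main} uses every state. In this section we show that the threshold disappears when half of the states are free. This covers empirical distributions of at most $N/2$ samples. It also covers any target once a single hidden gene is added, by prescribing that this gene is off.

\begin{theorem}\label{thm:spare}
Fix $K\ge5$. Let $E'_K(N)$ be the supremum of $E_K(\pi)$ over the targets with at most $N/2$ nonzero entries. There is a constant $C_K$ such that, for all large $N$,
\[
N^{-2K-2}\le E'_K(N)\le C_KN^{-(K-4)/4}.
\]
The upper bound is attained by ergodic PBNs.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $K$. Let $\pi$ be supported in a set $V$ of $M=\lfloor N/2\rfloor$ states. Put $Q=\lfloor(K-3)/2\rfloor$, $\eta=N^{-1/2}$, $\delta=N^{-K}$, $T=\lfloor M/4\rfloor$, and $r_t=(1+\eta)^{-t}$ for $0\le t\le T$.

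For $a\in V$, start from $\max(\pi_a,r_T)$ and repeatedly subtract the largest $r_t$ that does not exceed the remainder. Stop after $Q$ subtractions or when the remainder is below $r_T$. Each subtraction leaves at most $\eta$ times the previous remainder. Let $p_a$ be the sum of the subtracted terms, and put $p=0$ outside $V$. Then $\|p-\pi\|_1\le\eta^Q+Nr_T=O(N^{-Q/2})$.

Suppose that $r_t$ was subtracted $n_t$ times in total. Give the label $t$ to $\max(1,\lceil n_t/(K-3)\rceil)$ states outside $V$. This takes at most $M/2+T+1\le N-M$ states, and we give the label $T$ to the rest. List these states as $s_1,s_2,\ldots$ in order of nondecreasing label, and define the networks as follows.
\begin{itemize}
\item One network of weight $1$ moves cyclically along the list.
\item One network of weight $\eta$ sends $s_i$ to $s_{i+1}$ if the two have the same label, and to $s_1$ otherwise.
\item $K-3$ networks of weight $\delta$ supply, for each term $r_t$ of each $p_a$, one edge from a state with label $t$ to $a$.
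\item One network of weight $\delta^2$ sends $V$ to $s_1$.
\end{itemize}
All unspecified edges are loops, and the PBN is ergodic. The balance at $s_{i+1}$ shows that $u_{s_{i+1}}/u_{s_i}$ equals $1+O(\delta)$ if the labels agree, and $(1+O(\delta))/(1+\eta)$ otherwise. So a state with label $t$ has mass $u_{s_1}r_te^{O(N\delta)}$. The balance at $a\in V$ then gives $\delta u_a=u_{s_1}p_ae^{O(N\delta)}$. Hence $\delta u/u_{s_1}$ is within $O(N\delta)$ of $p$. The upper bound follows, since $Q/2\ge(K-4)/4$.

For the lower bound, put $\eps=N^{-2K-2}$ and fix the $K$ maps. When the stationary distribution is unique, Cramer's rule gives $u_a=h_a(x)/h(x)$ with polynomials of degree at most $N$. The grid cube of side $\eps$ that contains $u$ is determined by the signs of $h$ and of the $O(N/\eps)$ polynomials $h_a-t\eps h$, where $t$ is an integer in $[0,1/\eps]$. By Lemma \ref{app:war}, all choices of maps and weights together reach at most $N^{KN+O(1)}$ cubes.

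Now consider the targets supported in $V$ whose entries are multiples of $1/L$, where $L=\lfloor1/(4\eps)\rfloor$. There are at least $(L/M)^{M-1}=N^{KN+N/2-o(N)}$ of them. Each cube is within $\ell_\infty$ distance $\eps$ of at most one. So one of these targets has $E_K(\pi)\ge\eps$.
\end{proof}

\section{Concluding remarks}\label{sec5}
For PBNs without perturbation, a bounded number of networks can fit every distribution on $N$ states with error $N^{-\tau}$ when $\tau<1$, and cannot when $\tau>1$. The impossibility holds for any method of choosing the networks and weights, whether or not it passes through a transition matrix. We have not settled the endpoint $\tau=1$ or the exact exponent for a given $K$, including $K=2$. The proof of Theorem \ref{thm:main} uses compactness and gives no useful value of $N_0$, so it also leaves open how fast $K$ must grow when $\tau>1$. Finally, our constructions do not limit the number of genes on which each Boolean function depends.

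\appendix
\section{}\label{app}
We record the two classical results used above. The first is Dirichlet's theorem on simultaneous approximation.

\begin{lemma}\label{app:dir}
For real numbers $\lambda_1,\ldots,\lambda_K$ and an integer $\Omega\ge1$, there is an integer $i\in[\Omega^K]$ such that each $i\lambda_k$ is within $1/\Omega$ of an integer.
\end{lemma}

The second is Warren's bound \cite{W68}, in the form of \cite{PR93} that allows zero signs.

\begin{lemma}\label{app:war}
There is an absolute constant $C$ such that $m\ge K$ real polynomials of degree at most $d\ge1$ in $K$ variables take at most $(Cdm/K)^K$ sign patterns in $\{-,0,+\}^m$.
\end{lemma}

\end{document}
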